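# THE PRICE OF NUMERICAL STABILITY IN THE DATA PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Data Projection Method (DPM) can track a noise subspace of rank $L$ in $\mathbb R^N$ with $3NL$ multiplications per sample, but it then amplifies orthonormality errors. The Fast DPM spends about twice as much to counter them. We ask how much extra work stability requires. For a normalized step size $0<\mu<1$ we demand that, whatever the data, a perturbation of the stored basis be amplified at most $A$ times and decay at rate $\gamma$. Put $\kappa=(\gamma L-2\log(1-\mu))/\log A$.

We give an implementation that meets this demand from any full-rank start. For fixed $\mu$, $A$, $\gamma L$ and $\varepsilon>0$, and under small perturbations, it averages at most $1+\kappa+\varepsilon$ transposed matrix–vector products and $3(1+\kappa+\varepsilon)NL+O(N+L^2)$ multiplications per sample.

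We prove lower bounds for deterministic implementations that reproduce the DPM subspace, store no long vectors besides the basis, and handle them only through linear combinations and inner products. For $\kappa\le1$ and $L\to\infty$, the count $1+\kappa$ is optimal in the worst case, even if $o(L)$ further inner products per sample are allowed. For $A\to\infty$ we find the least number of extra inner products on *every* data sequence whose samples lie outside the tracked subspace. In that limit our implementation is within a factor of two of it.

## 1. INTRODUCTION

### 1.1 Problem definition

Let $y(n)\in\mathbb R^N$ be a sequence of observations and let $N>L\ge2$. DPM [3] estimates a basis $U(n)\in\mathbb R^{N\times L}$ of the noise subspace by

$$U(n)=\text{orthonormalize}\{(I-\mu\,y(n)y^t(n))\,U(n-1)\}.\tag{1}$$

We use the normalized step of [1], which amounts to taking $\|y(n)\|=1$, and we assume $0<\mu<1$. No statistical model is imposed on the data. Matrix norms are spectral norms.

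An *implementation* of DPM is a deterministic algorithm with three properties.

- **(I1)** Between samples it keeps $U(n)$ and any number of scalars. Within a sample it forms linear combinations of $y(n)$ and the columns of $U(n-1)$, and it learns about these vectors only through inner products. Computation with scalars is unrestricted.
- **(I2)** Whenever $U(n-1)$ is close enough to orthonormal, $U(n)=(I-\mu\,y(n)y^t(n))U(n-1)B(n)$ with $B(n)$ invertible. The tracked subspace is therefore that of (1).
- **(I3)** From an orthonormal start and without perturbations, every $U(n)$ is orthonormal. We call this the *unperturbed run*.

The Gram–Schmidt version of (1), FRANS [4] and the Fast DPM (FDPM) [1] are implementations. A *product* is an operation $X^tv$ with $X$ of size $N\times L$. It counts as $L$ inner products.

Let $E(n)=U^t(n)U(n)-I$. We model round-off and other disturbances by allowing the stored matrix to be replaced, at the end of each time $n\ge0$, by another matrix of full rank. We write $F(n)$ for the resulting change in $E(n)$, so that a non-orthonormal start is a nonzero $F(0)$. All other arithmetic is exact.

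For $A>1$ and $\gamma>0$, an implementation is *$(A,\gamma)$-stable* if there is $\eta>0$ such that

$$\|E(n)\|\le A\sum_{m=0}^{n}e^{-\gamma(n-m)}\|F(m)\|\tag{2}$$

for all $n$, all data, and all perturbations with $\sup_m\|F(m)\|\le\eta$. The question we study is the following:

> *How much work per sample must an $(A,\gamma)$-stable implementation of DPM perform?*

### 1.2 Literature review

FRANS costs $3NL$ multiplications and is unstable for the noise subspace; its error propagation is analyzed in [5]. Doukopoulos and Moustakides [1, 2] introduced FDPM, which applies a Householder reflection and normalizes the columns. As written it costs about $6NL$. They obtain exponential convergence towards orthonormality for random data and sufficiently small steps. Later work includes a $3NL$ variant of DPM with a stability analysis [6] and the stable YAST algorithm [7].

The orthogonalizing effect of normalization between rotations is studied in [8, 9], and that of pairwise Gram–Schmidt steps in [10, 11]. We know of no guarantee like (2), for all data and all $0<\mu<1$, for an $O(NL)$ implementation of DPM. Nor do we know of a lower bound on the cost of such a guarantee.

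Several of our tools come from other areas. Predicting the loss of orthogonality and repairing only what is needed is the idea behind selective and partial reorthogonalization in the Lanczos method [12, 13]. Counting rare updates with a determinant is familiar from online learning [14]. The volume argument of Theorem 3 follows the data-rate theorems of control theory [15], and Lemma 3 is a multiplicative form of the frame construction in [16].

## 2. SELECTIVE DPM

### 2.1 Propagation of the orthonormality error

We drop the time index and put

$$r=U^ty,\qquad \rho=\|r\|^2,\qquad \delta=\mu(2-\mu),\qquad g=\frac1{1-\delta\rho},\qquad g_0=\frac1{(1-\mu)^2}.$$

For orthonormal $U$ we have $\rho\le1$ and $1\le g\le g_0$. The matrix $T=U-\mu yr^t$ satisfies

$$T^tT=I-\delta rr^t+E.\tag{3}$$

FRANS multiplies $T$ on the right by

$$S=(I-\delta rr^t)^{-1/2}=I+c\,rr^t,\qquad c=\frac{\delta g}{1+\sqrt g}.$$

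By (3), this replaces $E$ by exactly $SES$. Since $S\succeq I$ and $\det S^2=g$, errors grow, but each sample stretches only one direction. Our bounds are expressed through the accumulated stretching

$$H_\gamma(n)=\sum_{m=1}^n\big(\log g(m)+\gamma L\big).$$

In the unperturbed run this quantity is the same for all implementations. Its largest value per sample, divided by $\log A$, is

$$\kappa=\frac{\log g_0+\gamma L}{\log A}.\tag{4}$$

Column normalization does not by itself give (2). If the columns have unit norm and $r=-\sqrt\rho\,e_1$ at every sample, the reflection in FDPM only changes the sign of the first column. Normalization then multiplies each $|E_{1j}|$, $j>1$, by $\sqrt g$.

### 2.2 The Selective DPM algorithm

Selective DPM (SDPM) runs FRANS and maintains an $L\times L$ matrix $W$ that bounds how much each direction may have been stretched. It repairs a direction only when this bound is large.

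Choose $1<\Lambda<\bar\Lambda<A$, a rate $\theta>\gamma$, and a tolerance $0<\tau\le(1-\delta)/2$. Start with $W=I$ and $\lambda=\Lambda$. For each sample compute $r=U^ty$ and set

$$U\leftarrow U+(c\,Ur-\mu\sqrt g\,y)\,r^t,\tag{5}$$

$$W\leftarrow e^\theta SWS,\qquad \lambda\leftarrow\begin{cases}e^\theta\lambda&\text{if }e^\theta\lambda\le\bar\Lambda,\\ \Lambda&\text{otherwise.}\end{cases}\tag{6}$$

Then, as long as some $z\ne0$ satisfies $z^tWz\ge\lambda\|z\|^2$, perform a *correction*:

$$a=Wz/\|Wz\|,\qquad x=Ua,\qquad v=U^tx,\tag{7}$$

$$U\leftarrow U+x\left(\frac{a}{\sqrt{a^tv}}-\frac{v}{a^tv}\right)^t,\tag{8}$$

$$W\leftarrow QWQ+aa^t,\qquad Q=I-aa^t.\tag{9}$$

Equation (5) is the FRANS step $U\leftarrow TS$. Equation (8) normalizes $Ua$ and makes the rest of the basis orthogonal to it, without changing the span. A sample and a correction each cost one product and $3NL+O(N)$ multiplications on long vectors.

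Gross errors are handled by a *restart*. If we find $\rho>1+\tau$ before (5), or $\|v-a\|>\tau$ before (8), we orthonormalize $U$ by Gram–Schmidt and set $W=I$. In the first case we then recompute $r$ and proceed; in the second the sample is finished. A restart can occur only when $\|E\|>\tau$.

The search for $z$ does not need an eigendecomposition at every sample.

**Lemma 1** *The scalar work of SDPM can be done in $O(L^2)$ operations per sample and per correction, plus an average of $O(\theta L^3/\log(\bar\Lambda/\Lambda))$ operations per sample.*

**Proof:** At the end of a sample $P=\lambda I-W$ is positive definite, and we store $P^{-1}$. Suppose that (6) does not reset $\lambda$. With the updated $\lambda$, put $P\leftarrow e^\theta SPS$ and $w=\sqrt{\lambda\delta}\,Sr$. Then

$$\lambda I-W=P-ww^t,\qquad P\succ0.\tag{10}$$

If $w^tP^{-1}w<1$, this matrix is positive definite, the loop ends, and we invert it by the Sherman–Morrison formula. Otherwise $z=P^{-1}w$ satisfies $z^t(P-ww^t)z\le0$, as required. A correction preserves (10) with $P\leftarrow QPQ+(\lambda-1)aa^t$ and $w\leftarrow Qw$. The new inverse is

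$$P^{-1}-\frac{P^{-1}aa^tP^{-1}}{a^tP^{-1}a}+\frac{aa^t}{\lambda-1}.$$

All these operations cost $O(L^2)$.

When $\lambda$ is reset, we diagonalize $W$ and take for $z$ each eigenvector with eigenvalue at least $\Lambda$. Each correction replaces that eigenvalue by 1 and leaves the other eigenpairs unchanged. We then recompute $P^{-1}$. This costs $O(L^3)$, and resets are more than $\log(\bar\Lambda/\Lambda)/\theta$ samples apart. ∎

### 2.3 Numerical stability

**Theorem 1** *Let $\tau$ be small enough to satisfy (12) below. Then, for arbitrary data:*

*(i) SDPM satisfies (2) for perturbations of any size that preserve full rank.*

*(ii) The first $n$ samples contain at most $H_\theta(n)/\log\Lambda$ corrections.*

*(iii) There is $\eta>0$, independent of the data, such that no restart occurs if $\sup_m\|F(m)\|\le\eta$.*

**Proof:** Every step preserves $W\succeq I$, and $W\preceq\bar\Lambda I$ at the end of a sample. In (5) we have $\rho\le1+\tau$, so $g\le2g_0$. Corrections do not increase $\|W\|$. Hence $\|W\|\le\omega:=2g_0e^\theta\bar\Lambda$ at all times.

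We first count corrections. Step (6) adds $\log g+\theta L$ to $\log\det W$. Step (9) multiplies $\det W$ by

$$a^tW^{-1}a=\frac{z^tWz}{\|Wz\|^2}\le\frac{\|z\|^2}{z^tWz}\le\frac1\Lambda,$$

where the first inequality is Cauchy–Schwarz. A restart cannot increase $\det W$. Since $\det W\ge1$, the loop terminates and (ii) follows. In the same way, samples $m+1,\dots,n$ contain at most $k_0+k_1(n-m)$ corrections, where

$$k_0=\frac{L\log\bar\Lambda}{\log\Lambda},\qquad k_1=\frac{\log(2g_0)+\theta L}{\log\Lambda}.\tag{11}$$

With $\sigma=2\tau\sqrt\omega$, the condition on $\tau$ is

$$\sigma k_0\le\log(A/\bar\Lambda),\qquad \sigma k_1\le\theta-\gamma.\tag{12}$$

Now let $s=\|W^{-1/2}EW^{-1/2}\|$, the least number with $-sW\preceq E\preceq sW$. Steps (5) and (6) together multiply $s$ by $e^{-\theta}$. A perturbation adds at most $\|F\|$ to $s$, and a restart sets $s=0$.

For a correction, write $E$ and $W$ in blocks with respect to $a$ and $a^\perp$, and let $b$ be the off-diagonal block of $E$. Step (8) replaces $U^tU$ by $U^tU-vv^t/(a^tv)+aa^t$. The new matrices are therefore

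$$E'=0\oplus\Big(E_{22}-\frac{bb^t}{1+E_{11}}\Big),\qquad W'=1\oplus W_{22}.$$

There was no restart, so $\|Ea\|=\|v-a\|\le\tau$. This gives $1+E_{11}\ge\frac12$ and $\|W_{22}^{-1/2}b\|\le\tau$. For $u\perp a$ we also have $|u^tEa|\le s\,(u^tWu)^{1/2}(a^tWa)^{1/2}$, which gives $\|W_{22}^{-1/2}b\|\le s\sqrt\omega$. Using each bound once,

$$s'\le s+2\|W_{22}^{-1/2}b\|^2\le(1+\sigma)s.$$

At the end of time $n$ we conclude that

$$s\le\sum_{m=0}^n e^{-\theta(n-m)+\sigma(k_0+k_1(n-m))}\|F(m)\|\le\frac A{\bar\Lambda}\sum_{m=0}^ne^{-\gamma(n-m)}\|F(m)\|.\tag{13}$$

Since $\|E(n)\|\le\bar\Lambda s$, this proves (i).

The bound (13) also holds inside the loop, where $\|E\|\le\omega s$. Thus $\|E\|$ never exceeds $\tau$ if $\eta=\tau\bar\Lambda(1-e^{-\gamma})/(\omega A)$. This proves (iii). ∎

Take $\Lambda$ close to $A$, $\theta L$ close to $\gamma L$, and $\tau$ small. Since $g\le1/(1-\delta(1+\tau))$, part (ii) allows at most $\kappa+\varepsilon$ corrections per sample on average. For fixed $\mu,A,\gamma L,\varepsilon$ and perturbations as in (iii), the average cost per sample is at most

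$$1+\kappa+\varepsilon\ \text{ products},\qquad 3(1+\kappa+\varepsilon)NL+O(N+L^2)\ \text{ multiplications}.\tag{14}$$

A single large perturbation causes at most one restart, since a restart removes the error.

### 2.4 Optimality for worst-case data

The lower bounds rest on errors that an implementation cannot see. Consider one sample of an unperturbed run, with $\rho<1$. The Gram matrix of $[U\ \ y]$ and its possible variations are

$$\Omega=\begin{bmatrix}I&r\\ r^t&1\end{bmatrix}\succ0,\qquad \Delta=\begin{bmatrix}E&b\\ b^t&0\end{bmatrix}.$$

Each inner product computed during this sample is a linear function of $\Omega$. We call $\Delta$ *hidden* if all these functions vanish on it, and we call $E$ hidden if the variation with $b=0$ is hidden. Since $N>L$, every small variation is realized by some perturbed basis and some unit data vector.

**Lemma 2** *At such a sample, every implementation has the following properties.*

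*(i) Every hidden variation has $b=0$. If a small error $E$ is hidden and $r$ is unchanged, the implementation uses the same $B$, stores the same scalars, and produces the error $B^tEB$.*

*(ii) If the sample uses $j$ inner products in all, the hidden errors have codimension at most $j-L$ among the symmetric $L\times L$ matrices.*

*(iii) Suppose that the sample uses $p$ products and $q$ separate inner products. There is a subspace $\mathcal V\subset\mathbb R^L$ of dimension at most $p-1+(p+q)/L$ such that every $E$ that vanishes on $\mathcal V$, and satisfies $q$ further homogeneous linear equations, is hidden.*

**Proof:** (i) Scale a hidden $\Delta$ so that it is small. By induction on the operations, the algorithm computes the same inner products and obtains the same values for $\Omega$ and $\Omega+\Delta$. Its stored scalars are therefore the same, and so are the coefficients that express its output in terms of $[U\ \ y]$.

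The columns of $[U\ \ y]$ are independent. By (I2), these coefficients are $B$ and $-\mu r^tB$. As $B$ is invertible, they determine $r$, so $b=0$. The formula for the new error follows from (3) and (I3).

(ii) The pairs $(E,b)$ form a space of dimension $L(L+1)/2+L$. The hidden ones satisfy $j$ linear equations, and all of them have $b=0$.

(iii) Let the products be taken with the vectors $[U\ \ y]v_i$, where $v_1,\dots,v_p\in\mathbb R^{L+1}$. They are unaffected by $\Delta$ if every $\Delta v_i=0$. Let $\mathcal V$ be spanned by the first $L$ coordinates of the $v_i$. Only the bound on $\dim\mathcal V$ needs proof. It is clear if $p+q\ge L$, or if $e_{L+1}\in\operatorname{span}\{v_i\}$.

Suppose that neither holds. Choose $f$ orthogonal to all $v_i$, with $f_{L+1}=1$. For $b\perp\mathcal V$ put $\tilde b=(b,0)$ and $\Delta=f\tilde b^t+\tilde bf^t$. This is a variation with off-diagonal block $b$, and all $\Delta v_i=0$. Since $p+q<L$, some $b\ne0$ also leaves the $q$ separate inner products unchanged. This contradicts (i). ∎

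We next construct data that amplify all hidden errors equally.

**Lemma 3** *Let $1<g<g_0$ and $n\ge L$. From any point of an unperturbed run, the next $n$ samples can be chosen with $\rho<1$ so that the product $C$ of their matrices $B$, in order, satisfies $CC^t=g^{n/L}I$.*

**Proof:** Let $C$ be the product so far and put $M=CC^t$. By (3) and (I3), $BB^t=(I-\delta rr^t)^{-1}$.

Consider any update $M\leftarrow M+xx^t$ that multiplies $\det M$ by $g$, so that $\|C^{-1}x\|^2=g-1$. It is produced by a sample with $r=C^{-1}x/\sqrt{g\delta}$. Indeed $\rho=(1-1/g)/\delta<1$, and $BB^t=I+g\delta\,rr^t$. It remains to pass from $I$ to $\beta I$, where $\beta=g^{n/L}\ge g$, by $n$ such updates.

We keep the spectrum of $M$ in the form $(\beta,\dots,\beta,\alpha,1,\dots,1)$, with $1\le\alpha<\beta$ before each update. If $g\alpha\le\beta$, we multiply $\alpha$ by $g$. Otherwise a further eigenvalue 1 is available, because the next determinant is at most $\beta^L$. We then replace the pair $(\alpha,1)$ by $(\beta,\alpha')$, where $\alpha'=g\alpha/\beta\in(1,\alpha]$.

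To do so, take $x$ in the plane of the two eigenvectors, with $\|x\|^2=\beta+\alpha'-\alpha-1$. This gives the correct trace. As $x$ turns from the first eigenvector to the second, the determinant on this plane moves continuously from $\beta+\alpha'-1\le\beta\alpha'$ to $\alpha(\beta+\alpha'-\alpha)\ge\beta\alpha'$. Some direction therefore gives the correct determinant.

After $n$ updates all eigenvalues are at most $\beta$ and their product is $\beta^L$. Hence $M=\beta I$. ∎

**Theorem 2** *Suppose that $\kappa\le1$, and put $n_0=\lfloor L/\kappa\rfloor+1$. For every $(A,\gamma)$-stable implementation there is a data sequence with the following property. In each successive block of $n_0$ samples of the unperturbed run, the numbers $p$ of products and $q$ of separate inner products satisfy*

$$p\ \ge\ n_0+L-\sqrt{2q}-\frac{p+q}{L}.\tag{15}$$

*In particular, fix $\mu$, $A$ and $\gamma L$, and let $L\to\infty$. An implementation that uses $o(L)$ separate inner products per sample needs, in the worst case, an average of at least $1+\kappa-o(1)$ products per sample.*

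**Proof:** Since $n_0>L/\kappa\ge L$, there is $g\in(1,g_0)$ with $g^{n_0/L}>Ae^{-\gamma n_0}$. Use Lemma 3 in every block.

Fix a block, let $C_m$ be the product of its first $m$ matrices $B$, and insert an error $F$ just before it. As long as this error stays hidden, it equals $C_m^tFC_m$ after $m$ samples. This matrix vanishes on $\mathcal V$ exactly when $F$ vanishes on $C_m\mathcal V$.

Summing Lemma 2(iii) over the block, the error stays hidden throughout if $F$ satisfies $q$ linear equations and is supported on a certain subspace of dimension

$$d\ge L-(p-n_0)-\frac{p+q}L.$$

If (15) fails, then $d>\sqrt{2q}$ and so $d(d+1)/2>q$. A nonzero such $F$ then exists.

Scale $F$ to be small, and choose the data of the perturbed run so that every $r$ is unchanged. By Lemma 2(i), the error at the end of the block has norm $g^{n_0/L}\|F\|>Ae^{-\gamma n_0}\|F\|$. This contradicts (2). The last statement follows on dividing (15) by $n_0$. ∎

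Together with (14), Theorem 2 shows that $1+\kappa$ is the exact asymptotic number of products. Equivalently, with $1+\kappa\le2$ products per sample the best decay rate that can be guaranteed is, to leading order and when it is positive,

$$\gamma=\frac{\kappa\log A+2\log(1-\mu)}{L}.\tag{16}$$

The rate obtained in [1] for FDPM also consists of a constant term and a term of first order in the step size. Equation (16) gives the best values of both terms for worst-case data.

The same argument applies to schemes that use no extra product.

**Corollary 1** *If an $(A,\gamma)$-stable implementation uses one product and at most $\ell$ separate inner products in every sample, where $1\le\ell<L/2$, then $A\ge(1-\mu)^{-L/\ell}$.*

**Proof:** Lemma 2(iii) gives $\mathcal V=\{0\}$ at every sample. A nonzero error can therefore stay hidden for $n=\lceil L(L+1)/(2\ell)\rceil-1\ge L^2/(2\ell)\ge L$ samples. Lemma 3 and (2) give $A\ge g^{n/L}$ for every $g\in(1,g_0)$. ∎

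### 2.5 Optimality for each data sequence

We now count every inner product individually and consider a given data sequence. Let $J(n)$ be the number of inner products in the first $n$ samples of the unperturbed run, less the $nL$ that FRANS uses.

**Theorem 3** *(i) Let $0\le\varphi<\gamma$ and $\Gamma=A/(1-e^{\varphi-\gamma})$. For every $(A,\gamma)$-stable implementation and every data sequence with $\rho(m)<1$ for all $m$,*

$$J(n)\ \ge\ \frac{L+1}2\cdot\frac{H_\varphi(n)-L\log\Gamma}{\log(e^\varphi g_0\Gamma)}.\tag{17}$$

*(ii) Let $\theta>\gamma$ and $1<\Lambda<AL^{-3/2}$. There is an $(A,\gamma)$-stable implementation such that, for all data,*

$$J(n)\ \le\ \frac{L+1}2\cdot\frac{H_\theta(n)}{\log\Lambda}.\tag{18}$$

**Proof:** We work in the space of symmetric matrices, of dimension $D=L(L+1)/2$.

(i) Let $\mathcal B$ be the unit ball of the spectral norm. Let $\mathcal H_m$ be the space of hidden errors at sample $m$, and let $d_m$ be its codimension. By Lemma 2(ii), $J(n)\ge\sum_{m\le n}d_m$. Define symmetric convex bodies by

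$$\mathcal S_0=\mathcal B,\qquad \mathcal S_m=e^\varphi B^t(m)\,(\mathcal S_{m-1}\cap\mathcal H_m)\,B(m)+\mathcal B.$$

Fix $n$ and take $\eta$ small. By Lemma 2(i), for $m\le n$ every element of $\eta e^{-\varphi m}\mathcal S_m$ is the error at time $m$ of a run with $\|F(j)\|\le\eta e^{-\varphi j}$ for all $j$. Hence (2) gives $\mathcal S_m\subset\Gamma\mathcal B$.

Put $\mathcal K=e^\varphi B^t(m)\mathcal S_{m-1}B(m)$ and $\mathcal H=B^t(m)\mathcal H_mB(m)$. The map $E\mapsto B^tEB$ multiplies volume by $|\det B|^{L+1}$, and $(\det B)^2=\|B\|^2=g$. Thus

$$\operatorname{vol}\mathcal K=\big(g(m)e^{\varphi L}\big)^{(L+1)/2}\operatorname{vol}\mathcal S_{m-1},\qquad \mathcal K\subset e^\varphi g_0\Gamma\,\mathcal B.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal H^\perp$. By the Brunn–Minkowski inequality, the central section of a symmetric convex body is at least as large as any parallel section. Taking each volume in its own dimension,

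$$\operatorname{vol}\mathcal K\le\operatorname{vol}(\mathcal K\cap\mathcal H)\operatorname{vol}(\Pi\mathcal K)\le(e^\varphi g_0\Gamma)^{d_m}\operatorname{vol}(\mathcal K\cap\mathcal H)\operatorname{vol}(\Pi\mathcal B).$$

Above each point of $\Pi\mathcal B$, the body $\mathcal S_m=(\mathcal K\cap\mathcal H)+\mathcal B$ contains a translate of $\mathcal K\cap\mathcal H$. The product of the last two volumes is therefore at most $\operatorname{vol}\mathcal S_m$. We obtain

$$d_m\log(e^\varphi g_0\Gamma)\ge\frac{L+1}2\big(\log g(m)+\varphi L\big)-\log\frac{\operatorname{vol}\mathcal S_m}{\operatorname{vol}\mathcal S_{m-1}}.$$

Summing over $m$ and using $\operatorname{vol}\mathcal S_n\le\Gamma^D\operatorname{vol}\mathcal S_0$ gives (17).

(ii) Regard $E$ as a vector in $\mathbb R^D$ with coordinates $E_{ii}$ and $\sqrt2E_{ik}$, $i<k$. Each coordinate can be measured with one inner product. Maintain a $D\times D$ matrix $V$, initially $I$.

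At each sample perform (5) and set $V\leftarrow e^{2\theta}\tilde SV\tilde S$, where $\tilde S\succeq I$ represents the map $E\mapsto SES$. While some $V_{jj}>\Lambda^2$, measure the coordinate $E_j$ and set

$$\hat E=\frac{E_j}{V_{jj}}Ve_j,\qquad U\leftarrow U\big(I-\tfrac12\hat E\big),\qquad V\leftarrow V-\frac{Ve_je_j^tV}{V_{jj}}+e_je_j^t,$$

where $\hat E$ is read as a symmetric matrix in the update of $U$.

Monotonicity of the Schur complement shows that $V\succeq I$ is preserved. A sample multiplies $\det V$ by $(ge^{\theta L})^{L+1}$, and a measurement divides it by $V_{jj}>\Lambda^2$. This proves (18). At the end of a sample $\|V\|\le D\Lambda^2\le L^2\Lambda^2$. While the error is small we therefore also have a uniform bound on $V$ and, as in (11), an affine bound on the number of measurements in any window.

Put $s^2=E^tV^{-1}E$. A sample multiplies $s$ by $e^{-\theta}$, and a perturbation adds at most $\sqrt L\|F\|$. A measurement changes the error to $E-\hat E+O(s^2)$. Here $E-\hat E$ is the $V^{-1}$-orthogonal projection of $E$ onto $e_j^\perp$, and the update of $V$ leaves the form $V^{-1}$ unchanged on $e_j^\perp$. A measurement thus multiplies $s$ by at most $1+O(s)$, uniformly in the data.

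For small $\eta$, induction and the summation in (13) give $s=O(\eta)$ at all times. Since $\|E(n)\|\le L\Lambda s$, they also give (2) with constant $(1+O(\eta))L^{3/2}\Lambda\le A$ and rate $\theta-O(\eta)\ge\gamma$. ∎

Fix $L,\mu,\gamma$ and let $A\to\infty$. Take $\varphi=\gamma(1-1/\log A)$, $\theta=\gamma(1+1/\log A)$ and $\Lambda=AL^{-3/2}/2$. Then (17) and (18) agree to leading order. On every data sequence with $\rho(m)<1$ for all $m$,

$$\inf\ \limsup_{n\to\infty}\frac{J(n)}n=(1+o(1))\,\frac{L+1}{2\log A}\ \limsup_{n\to\infty}\frac{H_\gamma(n)}n,\tag{19}$$

where the infimum is over $(A,\gamma)$-stable implementations and the $o(1)$ is uniform in the data.

The implementation in part (ii) shows that (17) is sharp, but its remaining arithmetic is expensive. SDPM uses $L$ inner products per correction. By Theorem 1(ii), it comes within a factor $2L/(L+1)+o(1)$ of (19) on all these sequences at once.

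## 3. NUMERICAL EXAMPLES

Table 1 evaluates the leading coefficient in (14). Its entries are computed from (4) and cover arbitrary data; they are not simulation results. FDPM has a coefficient of about 6.

| | $A=10$ | $A=10^2$ | $A=10^4$ |
|---|---|---|---|
| $\mu=0.01$ | 3.16 | 3.08 | 3.04 |
| $\mu=0.1$ | 3.40 | 3.20 | 3.10 |
| $\mu=0.5$ | 4.94 | 3.97 | 3.48 |

Table 1: The coefficient $3(1+\kappa)$ of $NL$ for SDPM, with $\gamma L=0.1$. The $O(N+L^2)$ terms are excluded, so the comparison applies when $1\ll L\ll N$.

Random data can cost less. By convexity, $\log g\le\rho\log g_0$ in the unperturbed run. For independent isotropic data $\mathbb E\{\rho\}=L/N$, so in the expected cost the term $\log g_0$ in (4) may be multiplied by $L/N$.

The occasional extra product cannot be omitted. With $L=100$, $\mu=0.5$, one product and two separate inner products per sample, Corollary 1 gives $A\ge2^{50}$. For the same step size and $\gamma L=0.1$, SDPM achieves $A=100$ with one extra product every three samples on average.

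## 4. CONCLUSION

Within the class (I1)–(I3), the cost of keeping DPM stable is governed by the accumulated stretching $H_\gamma(n)$ divided by the logarithm of the tolerated amplification. For $\kappa\le1$, large $L$ and $o(L)$ separate inner products per sample, the worst-case cost is $1+\kappa$ products per sample. SDPM approaches this count with $O(NL)$ average work. For large $A$, equation (19) gives the cost in inner products on each data sequence whose samples lie outside the tracked subspace.

Our upper bounds are averages over time, and corrections may occur in bursts. Round-off is modeled as a perturbation of the basis, with the scalar bookkeeping taken as exact. We have not determined the worst-case optimum for $\kappa>1$, or whether an $O(NL)$ implementation can attain (19).
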